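# A Morse-Sard theorem for value functions with smooth and subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract** Morse's theorem asks for one derivative per variable. We show that a variable over which one minimizes asks for only half a derivative. Let $f(x)=\min_y\{\varphi(x,y)+g(x,y)\}$, with $x\in\mathbb R^n$ and $y\in\mathbb R^\ell$. Here $\varphi$ is $C^k$ with $k\ge2$, $g$ is lower semicontinuous and subanalytic, and the sum is level-bounded in $y$, locally uniformly in $x$. If $k\ge n+\lfloor \ell/2\rfloor$, the critical values of $f$ for the limiting subdifferential have measure zero. For $n\ge3$ this order is optimal when $\ell$ is odd or $\ell\le 2n-3$, and within one of optimal otherwise. For the convexified subdifferential, which is Clarke's when $f$ is locally Lipschitz, the order $\max\{n,3+\lfloor (n-2)\ell/2\rfloor\}$ suffices when $n\ge3$. It is optimal for $\ell\le2$ and within a factor two of optimal in general.

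**Key words** Critical value, value function, Morse-Sard theorem, limiting subdifferential, Clarke subdifferential, subanalytic function.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 58K05, 32B20, 90C31

## 1 Introduction

In optimization, nonsmoothness is often created by minimization. The typical example is the value function

$$f(x)=\min_{y\in\mathbb R^\ell}\{\varphi(x,y)+g(x,y)\},\qquad x\in\mathbb R^n, \tag{1}$$

where $\varphi$ is a smooth cost and the subanalytic function $g$, possibly infinite, carries the constraints and the nonsmooth penalties. Such an $f$ need not be smooth, subanalytic or continuous. This paper asks how many derivatives of $\varphi$ are needed for the critical values of $f$ to be null, that is, of Lebesgue measure zero.

The answer depends on the notion of critical point. For $f(x)=\min_{|y|\le1}\langle x,y\rangle=-|x|$, the limiting subdifferential $\partial f(0)$ is the unit sphere. So the origin fails the condition $0\in\partial f(0)$, which defines *lower critical* points, but it satisfies Clarke's condition $0\in\operatorname{co}\partial f(0)$. We treat both notions.

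For a $C^k$ function on $\mathbb R^n$ the matter is classical. The critical values are null if $k\ge n$ (Morse [12], Sard [15]), and no smaller order will do (Whitney [17]). For subanalytic functions no smoothness is needed. Bolte, Daniilidis and Lewis [5] proved this for the lower critical values of continuous subanalytic functions, and [6] and [10] extend their theorem to lower semicontinuous functions and to set-valued maps.

The introduction of [5] lists two other classes of nonsmooth functions with a Morse-Sard theorem: suprema of smooth families (Yomdin [19]) and distance functions (Rifford [13]). Up to sign, both are minima of a $C^k$ family over a compact manifold of some dimension $\ell$. The best order we know of for their Clarke critical values is $k\ge n+\ell(n+1)$, due to Barbet, Dambrine, Daniilidis and Rifford [3]. For lower critical values, Morse's theorem applied to $\varphi$ gives $k\ge n+\ell$. Other nonsmooth versions, for countable selections and for one-sided Taylor expansions, appear in [2] and [1].

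Our main result (Theorem 9) is that the lower critical values of (1) are null as soon as $k\ge2$ and

$$k\ \ge\ n+\lfloor \ell/2\rfloor . \tag{2}$$

Apart from lower semicontinuity and the usual level-boundedness (Definition 2), we assume no regularity and no constraint qualification. In short:

> A free variable costs one derivative, a minimized variable costs one half, and the subanalytic part costs nothing.

For $n\ge3$, condition (2) cannot be weakened if $\ell$ is odd or $\ell\le2n-3$, even for minimization over a fixed ball (Theorem 12). For the remaining even $\ell$ we leave a gap of one derivative.

The same method applies to Clarke critical values (Theorem 10). For $n\ge3$ it lowers the order $n+\ell(n+1)$ to $\max\{n,3+\lfloor(n-2)\ell/2\rfloor\}$. For one-parameter and two-parameter families this gives the exact orders $n$ and $n+1$, in place of $2n+1$ and $3n+2$. For larger $\ell$ we determine the order up to a factor two, and up to two derivatives when $n\le5$.

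The factor one half can be seen in the family $\varphi(x,y)=|x-\zeta(y)|^2+h(y)$. If $y$ is a minimizer at $x=\zeta(y)$ and $y'$ is one at $x=\zeta(y')$, then $|h(y)-h(y')|\le|\zeta(y)-\zeta(y')|^2$. So the values are twice as flat in $y$ as the positions are. Lemma 8 shows that this gain survives for an arbitrary $C^k$ function, however degenerate.

The proof of that lemma builds on Morse's decomposition of a set by the functions vanishing on it [12] (see also Moreira [11]) and on Yomdin's idea of counting values with Taylor polynomials [18]. The new ingredient is a system of weighted polynomial coordinates compatible with the projection $(x,y)\mapsto x$.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ independent of the points and scales involved, and $A\asymp B$ if $A\lesssim B\lesssim A$. Throughout, $k\ge2$ is an integer.

### 2.1 Elements from variational analysis and subanalytic geometry

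We refer to [14] for the limiting subdifferential $\partial f$, and to [7] for subanalytic sets and cell decompositions. A function with values in $\mathbb R\cup\{+\infty\}$ is called subanalytic if its graph is.

**Definition 1 (critical points)** For a lower semicontinuous function $f$ on $\mathbb R^n$, set

$$L\text{-crit}\,f=\{x:0\in\partial f(x)\},\qquad C\text{-crit}\,f=\{x:0\in\operatorname{co}\partial f(x)\}.$$

If $f$ is locally Lipschitz, $C\text{-crit}\,f$ is the set of its Clarke critical points.

**Definition 2 (value function)** A *value function of type* $(n,\ell,k)$ is a function of the form (1) such that:

(i) $\varphi\in C^k(\mathbb R^n\times\mathbb R^\ell)$;

(ii) $g:\mathbb R^n\times\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and subanalytic;

(iii) the set $\{(x,y):|x|\le R,\ \varphi(x,y)+g(x,y)\le R\}$ is bounded for every $R$.

Such an $f$ is lower semicontinuous. Moreover, if $p\in\partial f(x)$, then some minimizer $y$ in (1) satisfies

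$$(p,0)\in\nabla\varphi(x,y)+\partial g(x,y). \tag{3}$$

See [14, Theorems 1.17 and 10.13, Exercise 8.8].

**Remark 1** Minima of $C^k$ families over a compact $\ell$-manifold are of type $(n,\ell,k)$. To see this, cover the manifold by the images of finitely many disjoint closed balls of $\mathbb R^\ell$, and let $g$ be the indicator function of their union. For minimization over a fixed compact set, $f$ is locally Lipschitz. It is then differentiable, with gradient $\nabla_x\varphi(x,y)$, wherever the minimizer $y$ is unique (Danskin's theorem).

**Proposition 3 (projection formula)** ([6, Corollary 9]) *The domain of a lower semicontinuous, globally subanalytic function $g$ has a finite partition into globally subanalytic $C^k$ manifolds $M$ with the following properties. Each $g|_M$ is $C^k$, and for $a\in M$ and $v\in\partial g(a)$ the differential of $g|_M$ at $a$ is the restriction of $\langle v,\cdot\rangle$ to $T_aM$.*

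This allows us to remove the subanalytic part from the problem.

**Lemma 4** *Let $f$ be of type $(n,\ell,k)$. There is a countable family of pairs $(\chi,\Phi)$ of $C^k$ maps $\chi:O\to\mathbb R^n$ and $\Phi:U\to\mathbb R$, with $O\subset\mathbb R^n$ and $U\subset O\times\mathbb R^\ell$ open, such that:*

*(i) $\Phi(\xi,t)\ge f(\chi(\xi))$ on $U$;*

*(ii) given $p_1,\dots,p_m\in\partial f(x)$, there are pairs $(\chi,\Phi_i)$ with a common $\chi$, and points $\xi,t_1,\dots,t_m$, with*

$$\chi(\xi)=x,\qquad \Phi_i(\xi,t_i)=f(x),\qquad \nabla_\xi\Phi_i(\xi,t_i)=D\chi(\xi)^Tp_i .$$

**Proof.** For $R\in\mathbb N$, let $g_R$ equal $\min\{g,R\}$ on the closed ball of radius $R$ and $+\infty$ outside it. This function is lower semicontinuous and has a bounded subanalytic graph, so it is globally subanalytic. On $S_R=\{a:|a|<R,\ g(a)<R\}$ it has the same values and subdifferentials as $g$.

Take a $C^k$ cell decomposition of $\mathbb R^n\times\mathbb R^\ell$ compatible with $S_R$ and with the partition that Proposition 3 gives for $g_R$. Each cell contained in $S_R$ has a $C^k$ parametrization $(\xi,t)\mapsto(\chi(\xi),y(\xi,t))$ by an open set, where $\chi$ is a fixed parametrization of the underlying cell of $\mathbb R^n$. After adding dummy variables we may assume $\xi\in\mathbb R^n$ and $t\in\mathbb R^\ell$. Let $\Phi$ be $\varphi+g$ composed with this parametrization. Then (i) holds.

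For (ii), choose minimizers $y_i$ satisfying (3) for $p_i$, and then $R$ with all $(x,y_i)\in S_R$. The cells containing these points lie over the same cell of $\mathbb R^n$. The formula for the gradients follows from (3) and Proposition 3. $\diamond$

### 2.2 Elements from real analysis

The first lemma is a density argument due to Bates [4].

**Lemma 5** *Let $E\subset\mathbb R^n$ be bounded, and let $F:E\to\mathbb R$ satisfy $|F(a)-F(b)|\lesssim|a-b|^q$, where $q\ge n$ and $q>1$. Then $F(E)$ is null.*

**Proof.** We may assume that $n\ge1$ and that $E$ is compact. Since $q\ge n$, null subsets of $E$ have null images. Let $a$ be a density point of $E$ and $L$ a positive integer. Every $b\in E$ close enough to $a$ is joined to $a$ by a chain of $L$ steps in $E$, each of length at most $2|a-b|/L$. Hence $|F(a)-F(b)|\lesssim L^{1-q}|a-b|^q$. Thus $F(b)-F(a)=o(|a-b|^n)$, and Vitali's covering theorem shows that the density points also have a null image. $\diamond$

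The next two statements are used only for the examples.

**Proposition 6 (Whitney extension)** ([16, Chapter VI, Theorems 2 and 4]) *Let $Z\subset\mathbb R^N$ be compact and $k<\gamma<k+1$. Let $(P_a)_{a\in Z}$ be polynomials of degree at most $k$ with*

$$|\partial^\alpha(P_a-P_b)(a)|\lesssim|a-b|^{\gamma-|\alpha|}\qquad(|\alpha|\le k).$$

*Then some $F\in C^k(\mathbb R^N)$ satisfies $|F(u)-P_a(u)|\lesssim|u-a|^\gamma$ for all $a\in Z$ and $u\in\mathbb R^N$. There is also a function $\Delta\in C^k(\mathbb R^N)$ with $\Delta\asymp\operatorname{dist}(\cdot,Z)^\gamma$, namely the $\gamma$-th power of the regularized distance to $Z$.*

**Lemma 7** *Let $(\alpha_i)$ be a finite family of at least two positive numbers with $\sum\alpha_i>1$. There are compact sets $E_i\subset[0,1]$ with $\sum E_i=[0,1]$ and with the following property. Whenever $\sigma>0$, $D\in\mathbb N$ and $\sigma\alpha_i\le D$, there is a map $\iota:E_i\to\mathbb R^D$ with $|\iota(t)-\iota(t')|\asymp|t-t'|^{1/\sigma}$.*

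**Proof.** Choose positive integers $A_i$, with sum $A$, such that $A_i<\alpha_iA$. Split the residue classes modulo $A$ into groups of $A_i$ classes. Let $E_i$ consist of the numbers $\sum_{r\ge1}\epsilon_r2^{-r}$, where $\epsilon_r\in\{0,1\}$ vanishes unless $r$ belongs to the $i$-th group. Then $\sum E_i=[0,1]$. Among any $A$ consecutive positions, at least one is forbidden in $E_i$. Hence two points of $E_i$ whose digits first differ at position $r$ are at distance $\asymp2^{-r}$.

Cut the digits into blocks of length $LA$ and put $\theta=2^{-LA/\sigma}$. Each block has $2^{LA_i}$ possible patterns. Since $A_i<AD/\sigma$, for large $L$ the unit cube of $\mathbb R^D$ contains $2^{LA_i}$ disjoint closed cubes of side $\theta$. The coding map of the resulting self-similar Cantor set is the required $\iota$. $\diamond$

## 3 Main results

### 3.1 Critical points that minimize in some of the variables

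Both positive theorems rest on the following statement about smooth functions. For $p=0$ and $k\ge 2$ it is Morse's theorem.

**Lemma 8** *Let $U\subset\mathbb R^n\times\mathbb R^p$ be open and $\Lambda\in C^k(U)$. Let $C(\Lambda)$ be the set of points $(x,w)\in U$ such that*

$$\nabla\Lambda(x,w)=0\quad\text{and}\quad\Lambda(x,w)\le\Lambda(x,w')\ \text{ whenever }(x,w')\in U. \tag{4}$$

*If $k\ge n+\lfloor p/2\rfloor$, or if $n\le2$, then $\Lambda(C(\Lambda))$ is null.*

**Proof.** Suppose not. Remove from $C(\Lambda)$ all its relatively open subsets with null image, and call the rest $B$. By Lindelöf's theorem, $B$ is nonempty and no nonempty relatively open subset of $B$ has a null image. We may therefore *shrink* $B$, that is, replace it by such a subset, finitely many times. We reach a contradiction by showing that $\Lambda(B)$ is null after shrinking.

Write $a=(x_a,w_a)$ and $N=n+p$. For nearby $a,b\in B$, condition (4) gives

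$$\Lambda(b)\le\Lambda(x_b,w_a)\le\Lambda(a)+O(|x_a-x_b|^2).$$

By symmetry and Lemma 5, this settles the case $n\le2$. From now on $k\ge n$ and $2k\ge2n+p-1$.

*Step 1: elimination of coordinates.* We relabel the $N$ coordinates as $u_1,\dots,u_N$, choosing them one at a time. Suppose that $u_1,\dots,u_{i-1}$ have been chosen. An *equation of order $j$* at $a\in B$, where $1\le j\le k-1$, is a $C^j$ function $G$ of the remaining coordinates that is defined near $a$, vanishes on $B$ near $a$, and has $\nabla G(a)\ne0$.

If there is no equation at any point of $B$, stop and put $s=i-1$. Otherwise let $j_i$ be the largest order of an equation. Choose an equation $G$ of order $j_i$ at some $a\in B$, and a coordinate $u_i$ with $\partial G/\partial u_i(a)\neq0$. Make these choices so that $u_i$ is a $w$-coordinate *whenever this is possible*. By the implicit function theorem, after shrinking we have

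$$u_i=\beta_i(u_{i+1},\dots,u_N)\ \text{ on }B,\qquad\beta_i\in C^{j_i}.$$

When the process stops, number the other coordinates arbitrarily. Put $v_i=u_i-\beta_i$ for $i\le s$. For $i>s$ put $v_i=u_i$ and $j_i=1$. Let $I$ and $J$ be the sets of indices of the $x$-coordinates and the $w$-coordinates.

Shrinking creates no new equations. Hence $k-1\ge j_1\ge\dots\ge j_N\ge1$, and the following properties hold.

- **(E1)** Let $G(u_i,\dots,u_N)$ be $C^q$, with $1\le q\le k-1$, and vanish on $B$. If $q>j_i$ or $i>s$, then $\nabla G=0$ on $B$.
- **(E2)** If $i\in I$, $i\le s$, $h\in J$ and $h>i$, then $\partial_h\beta_i=0$ on $B$.

Property (E2) comes from the preference given to $w$-coordinates. When an $x$-coordinate is eliminated, all $w$-derivatives of the equation used vanish on $B$.

The map $u\mapsto v$ is a triangular local $C^1$ diffeomorphism, and $v_1=\dots=v_s=0$ on $B$. Fix $\bar a\in B$. For $a\in B$ and $c\in\mathbb R^N$, both near $\bar a$, put

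$$\delta_h=\delta_h(c,a)=|v_h(c)-v_h(a)|.$$

*Step 2: weighted Taylor estimates.* Let $G(u_i,\dots,u_N)$ be $C^q$ near $\bar a$. We prove two estimates, valid for all such $a$ and $c$ close enough to $\bar a$.

- **(a$_q$)** If $1\le q\le k-1$ and $G=0$ on $B$, then $|G(c)|\lesssim\sum_{h\ge i}\delta_h^{\max\{1,\,q-j_h+1\}}$.
- **(b$_q$)** If $j_i<q\le k$ and $\nabla G=0$ on $B$, then $|G(c)-G(a)|\lesssim\sum_{h\ge i}\delta_h^{\,q-j_h+1}$.

Estimate (a$_1$) holds because $G$ is Lipschitz.

Assume (a$_{q-1}$). To prove (b$_q$), move from $a$ to $c$ by changing $v_N,v_{N-1},\dots,v_i$, one at a time and in this order. The arc on which $v_h$ changes has length $\lesssim\delta_h$. On this arc $v_i,\dots,v_{h-1}$ still have their values at $a$, so (a$_{q-1}$) gives $|\nabla G|\lesssim\sum_{r\ge h}\delta_r^{\,q-j_r}$. For $r\ge h$ we have $j_r\le j_h$, and therefore

$$\delta_h\,\delta_r^{\,q-j_r}\le\delta_h^{\,q-j_r+1}+\delta_r^{\,q-j_r+1}\le\delta_h^{\,q-j_h+1}+\delta_r^{\,q-j_r+1}.$$

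Summing proves (b$_q$).

Now let $2\le q\le k-1$. We deduce (a$_q$) by descending induction on $i$. If $q>j_i$, use (E1) and (b$_q$). If $q\le j_i$, then $i\le s$. Substituting $\beta_i$ for $u_i$ in $G$ gives a $C^q$ function $\tilde G(u_{i+1},\dots,u_N)$ that vanishes on $B$, and $|G(c)-\tilde G(c)|\lesssim\delta_i$. The induction hypothesis applies to $\tilde G$, which is zero if $i=N$. This proves both estimates.

We shall use them only for $\Lambda$ and for the finitely many functions $\partial_h\beta_i$ in (E2). Shrink $B$ around $\bar a$ so that they hold uniformly. In particular,

$$|\Lambda(c)-\Lambda(a)|\lesssim\sum_{h=1}^N\delta_h(c,a)^{\,k-j_h+1}. \tag{5}$$

*Step 3: polynomial coordinates on the $x$-space.* For $a\in B$, let $V_i^a$ be the Taylor polynomial of order $j_i$ at $a$ of $v_i-v_i(a)$. Uniformly in $a\in B$,

$$V_i^a(u)=v_i(u)-v_i(a)+o(|u-a|^{j_i}). \tag{6}$$

Each $V^a_i$ is $u_i$ minus a polynomial in $u_{i+1},\dots,u_N$. So for $x\in\mathbb R^n$ and $W\in\mathbb R^J$ there is a unique point $\sigma_a(x,W)$ with $x$-part $x$ at which $V^a_h=W_h$ for all $h\in J$. Define

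$$X^a(x)=\big(V_i^a(\sigma_a(x,0))\big)_{i\in I}.$$

By triangularity, $V^a$ and $X^a$ are polynomial automorphisms of $\mathbb R^N$ and $\mathbb R^n$. These maps, their inverses and $\sigma_a$ have degrees and coefficients bounded independently of $a$. Also $V^a(a)=0$, $\sigma_a(x_a,0)=a$ and $X^a(x_a)=0$.

We claim that, for small $\rho>0$, for $a\in B$ and for $u=(x,w)$ near $\bar a$,

$$\delta_i(u,a)\lesssim\rho^{j_i}\ \text{ for all }i\quad\Longrightarrow\quad|X^a_i(x)|\lesssim\rho^{j_i}\ \text{ for all }i\in I. \tag{7}$$

Put $W=(V^a_h(u))_{h\in J}$ and $u(\tau)=\sigma_a(x,\tau W)$ for $0\le\tau\le1$. Then $u(1)=u$, $|u(\tau)-a|\lesssim\rho$ and $|\dot u(\tau)|\lesssim\rho$. We show by descending induction on $i$ that

$$\delta_i(u(\tau),a)\lesssim\rho^{j_i}\qquad(0\le\tau\le1). \tag{8}$$

This is clear if $j_i=1$, and it follows from (6) if $i\in J$. Let $i\in I$ with $j_i\ge2$. Since only $w$-coordinates move,

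$$\frac{d}{d\tau}v_i(u(\tau))=-\sum_{h\in J,\ h>i}\partial_h\beta_i(u(\tau))\,\dot u_h(\tau).$$

Put $q=j_i-1$. Each $\partial_h\beta_i$ in this sum is a $C^q$ function of $u_{i+1},\dots,u_N$, and it vanishes on $B$ by (E2). We have $j\max\{1,q-j+1\}\ge q$ for every $j\ge1$. So (a$_q$) and the induction hypothesis give $|\partial_h\beta_i(u(\tau))|\lesssim\rho^{j_i-1}$. The derivative above is thus $O(\rho^{j_i})$, and (8) follows by integrating from $\tau=1$. Taking $\tau=0$ in (8) and using (6) proves (7).

*Step 4: counting values.* We prove the following for small $\rho$, uniformly in $z\in B$.

> If $B_z=\{a\in B:|a-z|\le\rho\}$, then $\Lambda(B_z)$ is covered by $O(\rho^{-n})$ intervals of length $O(\rho^{2k})$.

For $a\in B_z$ we have $\delta_i(a,z)\le\rho^{j_i}$ for all $i$. By (7), all the points $X^z(x_a)$ lie in a box

$$\Pi=\{X\in\mathbb R^I:|X_i|\le K\rho^{j_i}\},$$

with $K$ a constant. Divide $\Pi$ into $O(\rho^{-n})$ cells whose $i$-th side is at most $\rho^{j_i+1}$. It suffices to show that $|\Lambda(a)-\Lambda(b)|\lesssim\rho^{2k}$ whenever $a,b\in B_z$ and the points $X^z(x_a)$, $X^z(x_b)$ lie in the same cell.

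Consider the polynomial map $\Theta=X^a\circ(X^z)^{-1}$. Suppose $X^z(x)\in\Pi$, and put $u=\sigma_z(x,0)$. Then $|V^z_i(u)|\lesssim\rho^{j_i}$ for all $i$. By (6) we get $\delta_i(u,z)\lesssim\rho^{j_i}$, and hence $\delta_i(u,a)\lesssim\rho^{j_i}$. So (7) gives $|\Theta_i|\lesssim\rho^{j_i}$ on $\Pi$.

Divide the $i$-th coordinate by $\rho^{j_i}$, in both source and target. Then $\Theta$ becomes a bounded polynomial map of bounded degree on a fixed cube, so it is uniformly Lipschitz. The cells now have diameter $O(\rho)$. Since $\Theta(X^z(x_a))=0$, we obtain

$$|X_i^a(x_b)|\lesssim\rho^{j_i+1}\qquad(i\in I).$$

Let $c=\sigma_a(x_b,0)$. Then $|V_i^a(c)|\lesssim\rho^{j_i+1}$ for all $i$, so $|c-a|\lesssim\rho^2$. By (6),

$$\delta_i(c,a)\lesssim\rho^{j_i+1}+\rho^{2j_i}\lesssim\rho^{j_i+1}.$$

For $1\le j\le k-1$ we have $(j+1)(k-j+1)\ge2k$. The points $b$ and $c$ have the same $x$-part, so (4) and (5) yield

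$$\Lambda(b)\le\Lambda(c)\le\Lambda(a)+O(\rho^{2k}).$$

Exchanging $a$ and $b$ completes this step.

*Step 5: conclusion.* Suppose first that no $x$-coordinate was eliminated, so that $j_i=1$ for all $i\in I$. For $a,b\in B$ put $r=|x_a-x_b|$ and $c=\sigma_a(x_b,0)$. Then $|c-a|\lesssim r$, and (6) gives $\delta_i(c,a)\lesssim r^{j_i}$ for all $i$. Since $j_i(k-j_i+1)\ge k$, conditions (4) and (5) give $\Lambda(b)\le\Lambda(a)+O(r^k)$. By symmetry and Lemma 5, $\Lambda(B)$ is null.

Suppose now that some $x$-coordinate was eliminated, so that $s\ge1$. The set $B$ lies in a compact piece of a $C^1$ manifold of dimension $N-s$. It is therefore covered by $O(\rho^{s-N})$ sets $B_z$. By Step 4, the outer measure of $\Lambda(B)$ is

$$O(\rho^{\,2k-2n-p+s})=O(\rho^{\,s-1}).$$

This tends to zero if $s\ge2$.

If $s=1$, then $1\in I$. By (E2) and repeated use of (E1) with $i=2$, each $\partial_h\beta_1$ with $h\in J$ vanishes on $B$, together with its derivatives up to order $j_1-1$. So $V_1^z$ does not depend on $w$. For $a\in B_z$, (6) then gives

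$$X_1^z(x_a)=V_1^z(a)=o(\rho^{j_1}),$$

uniformly in $a$ and $z$. Hence only $o(\rho^{-n})$ cells are occupied in Step 4, and the outer measure of $\Lambda(B)$ is $o(1)$. In every case $\Lambda(B)$ is null, a contradiction. $\diamond$

### 3.2 Critical values of value functions

**Theorem 9 (Morse-Sard theorem for lower critical values)** *Let $f$ be a value function of type $(n,\ell,k)$, with $k\ge2$. If $k\ge n+\lfloor\ell/2\rfloor$, then $f(L\text{-crit}\,f)$ is null.*

**Proof.** Let $0\in\partial f(x)$. Lemma 4 gives a pair $(\chi,\Phi)$ and a point $(\xi,t)$ with $\chi(\xi)=x$, $\Phi(\xi,t)=f(x)$ and $\nabla_\xi\Phi(\xi,t)=0$. By Lemma 4(i), $t$ minimizes $\Phi(\xi,\cdot)$. Hence $(\xi,t)\in C(\Phi)$. So $f(L\text{-crit}\,f)$ is covered by the countably many sets $\Phi(C(\Phi))$, and each of them is null by Lemma 8. $\diamond$

A point of $C\text{-crit}\,f$ may involve $m$ different minimizers. This multiplies the number of minimized variables by $m$. However, the $m$ values must agree, and this removes $m-1$ free variables.

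**Theorem 10 (Morse-Sard theorem for convexified critical values)** *Let $f$ be a value function of type $(n,\ell,k)$, with $k\ge2$. Assume that $n\le2$, or that*

$$k\ \ge\ \max\Big\{n,\ 3+\Big\lfloor\frac{(n-2)\ell}{2}\Big\rfloor\Big\}. \tag{9}$$

*Then $f(C\text{-crit}\,f)$ is null.*

**Proof.** Let $x\in C\text{-crit}\,f$. Lemma 4 gives pairs $(\chi,\Phi_i)$ and a point $(\xi,t)$, with $t=(t_1,\dots,t_m)$ and $\chi(\xi)=x$, such that

$$\Phi_i(\xi,t_i)=f(\chi(\xi))\ \text{ for all }i,\qquad\sum_i\lambda_iq_i=0. \tag{10}$$

Here $q_i=\nabla_\xi\Phi_i(\xi,t_i)$ and the $\lambda_i$ are convex weights. Passing to a minimal subfamily, we may assume that the $q_i$ are affinely independent and that all $\lambda_i>0$.

There are countably many choices of $\chi,\Phi_1,\dots,\Phi_m$. Fix one, and let $A$ be the set of all $(\xi,t)$ with these properties. It suffices to show that each $\bar a\in A$ has a neighborhood in $A$ on which the values $f(\chi(\xi))$ form a null set.

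The vectors $\bar q_i$ attached to $\bar a$ span a subspace $L$ of dimension $m-1$, and so do the differences $\bar q_i-\bar q_m$. Write $\xi=(\xi',\xi'')\in L^\perp\times L$. Near $\bar a$, the implicit function theorem solves the equations $\Phi_1(\xi,t_1)=\dots=\Phi_m(\xi,t_m)$ in the form $\xi''=S(\xi',t)$, with $S\in C^k$. Let $\Lambda(\xi',t)$ be the common value of the $\Phi_i$ at this solution. It is a $C^k$ function on an open subset of $\mathbb R^{n-m+1}\times\mathbb R^{m\ell}$.

Relative to $L$, the origin is interior to the convex hull of the $\bar q_i$. So there is $\kappa>0$ with $\min_i\langle\bar q_i,h\rangle\le-2\kappa|h|$ for all $h\in L$. By continuity of the gradients, on a small product neighborhood of $\bar a$ we have

$$\min_i\Phi_i(\xi,t_i)\le\Lambda(\xi',t)-\kappa|\xi''-S(\xi',t)|\le\Lambda(\xi',t).$$

Restrict $\Lambda$ accordingly, and let $(\xi,t)\in A$ lie in this neighborhood. Then $\xi''=S(\xi',t)$. For every $\tilde t$ such that $(\xi',\tilde t)$ is in the domain of $\Lambda$,

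$$\Lambda(\xi',\tilde t)\ge\min_i\Phi_i(\xi,\tilde t_i)\ge f(\chi(\xi))=\Lambda(\xi',t).$$

So $t$ minimizes $\Lambda(\xi',\cdot)$. Next, differentiate the identity $\Lambda=\sum_i\lambda_i\Phi_i(\xi',S,t_i)$ in $\xi'$, keeping the weights fixed. By (10) we get $\nabla_{\xi'}\Lambda(\xi',t)=0$. Thus $(\xi',t)\in C(\Lambda)$.

If $m\ge n-1$, there are at most two free variables, and Lemma 8 applies. If $1\le m\le n-2$, it applies provided that

$$k\ge n-m+1+\lfloor m\ell/2\rfloor .$$

For $\ell\le1$ the right-hand side is at most $n$. For $\ell\ge2$ it is nondecreasing in $m$, and at $m=n-2$ it equals $3+\lfloor(n-2)\ell/2\rfloor$. So (9) suffices. $\diamond$

**Remark 2** Consider the semi-infinite system $\varphi(x,y)\ge c$ for all $y\in Y$, where $Y$ is a compact subanalytic subset of $\mathbb R^\ell$ or a compact $\ell$-manifold. The Mangasarian-Fromovitz condition fails at some feasible point exactly when $c$ is a Clarke critical value of $\min_{y\in Y}\varphi(\cdot,y)$. Under the assumptions of Theorem 10 it therefore holds at all feasible points, for almost every $c$. For $n\ge2$ and an interval $Y$, data of class $C^n$ are enough, just as for a single constraint.

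### 3.3 Sharpness

The construction below combines snowflake embeddings with Whitney extension, as in Hajłasz [9]. The use of sums of Cantor sets with quadratically small increments goes back to Ferry [8]. A penalty term ensures that the prescribed points are global minimizers.

**Proposition 11** *Let $\ell,m,e\ge1$ and $d\ge0$ be integers, with $d\ge1$ or $m\ge2$. Put $n=d+me+m-1$, and assume that*

$$\frac dk+m\min\Big\{\frac{\ell}{2k-2},\ \frac e2\Big\}>1. \tag{11}$$

*Then there are a function $\varphi\in C^k(\mathbb R^n\times\mathbb R^\ell)$ and a closed ball $Y\subset\mathbb R^\ell$ such that $f=\min_{y\in Y}\varphi(\cdot,y)$ satisfies $f(C\text{-crit}\,f)\supset[0,1]$. If $m=1$, each value in $[0,1]$ is taken at a point where $f$ is differentiable with zero gradient, so that $f(L\text{-crit}\,f)\supset[0,1]$.*

**Proof.** Choose $\gamma\in(k,k+1)$ such that (11) still holds with $\gamma$ in place of $k$. Apply Lemma 7 to $\alpha_0=d/\gamma$ and $\alpha_1=\dots=\alpha_m=\min\{\ell/(2\gamma-2),e/2\}$. If $d=0$, omit the index $0$ throughout.

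There is a map $\iota:E_0\to\mathbb R^d$ with $|\iota(t)-\iota(t')|^\gamma\asymp|t-t'|$. Proposition 6, applied to constant polynomials, gives $\psi_0\in C^k(\mathbb R^d)$ with $\psi_0(\iota(t))=t$ and $\nabla\psi_0(\iota(t))=0$.

Fix $i\ge1$. There are maps $\zeta_i:E_i\to\mathbb R^e$ and $\eta_i:E_i\to\mathbb R^\ell$ with

$$|t-t'|\le|\zeta_i(t)-\zeta_i(t')|^2\lesssim|t-t'|\asymp|\eta_i(t)-\eta_i(t')|^{2\gamma-2}.$$

Let $Z\subset\mathbb R^e\times\mathbb R^\ell$ be the set of points $a_t=(\zeta_i(t),\eta_i(t))$ with $t\in E_i$. Attach to $a_t$ the polynomial

$$P_t(z,y)=t+|z-\zeta_i(t)|^2.$$

The difference $P_t-P_{t'}$ is affine. Its gradient is $O(|a_t-a_{t'}|^{\gamma-1})$. Its value at $a_t$ is $O(|a_t-a_{t'}|^{2\gamma-2})$, and $2\gamma-2\ge\gamma$. So Proposition 6 provides functions $F$ and $\Delta$. Put $\psi_i=F+M\Delta$, with $M$ a large constant.

Given $t\in E_i$ and $y\in\mathbb R^\ell$, let $a_{t'}$ be a point of $Z$ nearest to $(\zeta_i(t),y)$, and let $r$ be their distance. Then

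$$\psi_i(\zeta_i(t),y)\ge t'+|\zeta_i(t)-\zeta_i(t')|^2+r^\gamma\ge t+r^\gamma .$$

Hence $\psi_i(\zeta_i(t),\cdot)$ has minimum value $t$, attained only at $\eta_i(t)$. Also $\nabla\psi_i(a_t)=0$.

After translations in $y$, we may assume that the sets $\eta_i(E_i)$ are disjoint. Let $Y$ be a ball containing them all. Let $(\theta_i)_{i=1}^m$ be a smooth partition of unity on $\mathbb R^\ell$ with $\theta_i=1$ on $\eta_i(E_i)$. Put $H=\{u\in\mathbb R^m:\sum u_i=0\}$. For $x=(x',z_1,\dots,z_m,u)\in\mathbb R^d\times(\mathbb R^e)^m\times H$, define

$$\varphi(x,y)=\psi_0(x')+\sum_{i=1}^m\theta_i(y)\big(u_i+m\,\psi_i(z_i,y)\big).$$

Given $t_i\in E_i$, put $T=t_1+\dots+t_m$, and take $x'=\iota(t_0)$, $z_i=\zeta_i(t_i)$ and $u_i=T-mt_i$. Each bracket has minimum $T$ in $y$, so $f(x)=t_0+T$. These values fill $[0,1]$.

If $m=1$, the minimizer is unique, and Remark 1 gives $\nabla f(x)=0$. If $m\ge2$, let $p_i$ be the orthogonal projection onto $H$ of the $i$-th unit vector. Replace $u$ by $u-\tau p_i$, with $\tau>0$. Then $\eta_i(t_i)$ becomes the only minimizer, so the gradient of $f$ at the new point is $p_i$. Letting $\tau\to0$ gives $p_i\in\partial f(x)$. Since $\sum p_i=0$, we have $x\in C\text{-crit}\,f$. $\diamond$

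Let $k_L(n,\ell)$ be the least integer $k\ge2$ such that $f(L\text{-crit}\,f)$ is null for every value function of type $(n,\ell,k)$. Define $k_C(n,\ell)$ in the same way, using $C\text{-crit}\,f$. Clearly $k_L\le k_C$, and both numbers are nondecreasing in $\ell$.

**Theorem 12 (smoothness thresholds)** *Let $n\ge3$ and $\ell\ge1$.*

*(i) If $\ell$ is odd or $\ell\le2n-3$, then $k_L(n,\ell)=n+\lfloor\ell/2\rfloor$. Otherwise $k_L(n,\ell)$ equals $n+\ell/2$ or $n+\ell/2-1$.*

*(ii) $k_C(n,1)=n$ and $k_C(n,2)=n+1$.*

*(iii) If $n\ge4$ and $\ell\ge2$, then*

$$1+\Big\lceil\frac n2\Big\rceil\frac\ell2\ \le\ k_C(n,\ell)\ \le\ 3+\Big\lfloor\frac{(n-2)\ell}2\Big\rfloor .$$

*All the lower bounds hold already for minima of $C^k$ families over a fixed closed ball.*

**Proof.** The upper bounds are Theorems 9 and 10. For the lower bounds we apply Proposition 11.

(i) Let $k=n+\lfloor\ell/2\rfloor-1$ and $m=1$. If $\ell\le2n-3$, take $d=n-1$ and $e=1$. Then $k\le2n-3$, so $d/k+1/2>1$. Moreover,

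$$\frac dk+\frac\ell{2k-2}>\frac{n-1+\ell/2}{k}\ge1.$$

So (11) holds. If $\ell\ge2n-1$ is odd, take $d=n-2$ and $e=2$. Then $k\ge2n-2$ and $\ell=2(k-n)+3$, so

$$\frac dk+\frac\ell{2k-2}-1=\frac{k-2(n-2)}{k(2k-2)}>0.$$

Since $d\ge1$, (11) holds again. For even $\ell$, use $k_L(n,\ell)\ge k_L(n,\ell-1)=n+\ell/2-1$.

(ii) This follows from (i) and $k_L\le k_C$.

(iii) Take $m=\lceil n/2\rceil$, $e=1$ and $d=n+1-2m$. Either $m\ge3$, or $m=2$ and $d=1$, so $d/k+m/2>1$. Hence (11) holds whenever $2k-2<m\ell$. $\diamond$

**Remark 3** The two notions of criticality behave very differently: $k_L$ grows like $n+\ell/2$, whereas $k_C$ grows like the product $n\ell$. By Theorem 12, the order (9) is at most twice $k_C$, and it exceeds $k_C$ by at most two when $3\le n\le5$. Two questions are not settled here: the last derivative in (i) for even $\ell\ge2n-2$, and the coefficient of $\ell$ in (iii) for $n\ge6$.
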